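# One Outlier Can Reverse the Ramp Loss Linear Programming Support Vector Machine

Claude

*Autonomous unpublished manuscript*

## Abstract

The ramp loss linear programming support vector machine (ramp-LPSVM) uses a bounded loss for robustness and an $\ell_1$-penalty for sparsity. However, an outlier also adds a basis function, and the loss does not limit its use. We determine the resulting damage. For the Gaussian kernel, one correctly labeled point can raise the test error from zero to almost one, and no choice of regularization parameter and bandwidth then does much better than guessing. For data separated by a function of norm $R$, the worst-case sample size with one outlier is of order $R^4$, against $R^2$ for ramp-SVM. With $m$ samples, $k\ge1$ outliers and approximation exponent $\beta$, the worst-case learning rate is exactly of order $m^{-\beta/2}+k/m$. For the Gaussian kernel, we also find the dependence on the input dimension up to a factor $\sqrt{\log m}$. One additional convex constraint restores the rate of ramp-SVM.

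**Keywords:** support vector machine, ramp loss, $\ell_1$-regularization, outliers, learning rates

## 1. Introduction

Let $X\subset\mathbb R^n$ be compact, and let $\mathcal K$ be a Mercer kernel on $X$ with $\mathcal K(x,x)\le1$ and reproducing kernel Hilbert space $\mathcal H_{\mathcal K}$. The main example is the Gaussian kernel $\exp(-\|x-x'\|^2/\sigma^2)$. From data $\mathbf z=\{x_i,y_i\}_{i=1}^m$ with $y_i\in\{-1,1\}$, a support vector machine produces a function $F=f+b$ with $f\in\mathcal H_{\mathcal K}$ and $b\in\mathbb R$. It predicts $1$ where $F\ge0$ and $-1$ elsewhere. As a function of the margin $t=yF(x)$, the ramp loss is
$$\phi(t)=\min\{1,\max\{1-t,0\}\}.$$
Minimizing its empirical mean with the penalty $\frac\mu2\|f\|_{\mathcal K}^2$ gives ramp-SVM (Collobert et al., 2006). Huang et al. (2014) changed the penalty and obtained ramp-LPSVM,
$$\min_{\alpha\succeq0,\ b\in\mathbb R}\ \mu\Omega(f)+\frac1m\sum_{i=1}^m\phi\big(y_i(f(x_i)+b)\big),\qquad f=\sum_{i=1}^m\alpha_iy_i\mathcal K(\cdot,x_i),\quad \Omega(f)=\sum_{i=1}^m\alpha_i. \tag{1}$$
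For uncontaminated data, they proved the learning rate $m^{-\beta/(4\beta+2)}$, with $\beta$ as in Assumption 1 below. They expected (1) to inherit robustness from the ramp loss, and supported this by experiments with flipped labels.

An outlier enters (1) twice. It contributes a loss term, which is at most $1/m$. It also contributes a basis function, whose price per unit coefficient is $\mu$ regardless of the sample size. Flipping labels creates no new kernel center, so those experiments do not test what a new center can do. This paper asks how much that second contribution can cost.

Robustness is well studied for the $\|\cdot\|_{\mathcal K}$-penalty, through influence functions (Christmann and Steinwart, 2004), qualitative robustness (Hable and Christmann, 2011) and breakdown points (Kanamori et al., 2014). There the penalty of a function does not depend on the sample. For the $\ell_1$-penalty, centers outside the sample are known to lower the optimal value for some kernels, including the Gaussian (Song et al., 2013; Lin et al., 2019). To our knowledge, the effect of adversarial centers on the misclassification error has not been analyzed.

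Data poisoning of SVMs was studied by Biggio et al. (2012). Provable one-point attacks include those aimed at a prescribed test point (Blum et al., 2021) and backdoors planted by a point of large norm (Peinemann et al., 2025). Closest to our setting, Larsen et al. (2026) let an adversary add correctly labeled points after seeing the sample. They show that a constant number of points can cost voting algorithms a logarithmic factor, and that $m$ points can defeat the one-inclusion graph algorithm. Empirical risk minimization over a fixed class keeps its guarantee. We show that one bounded point defeats (1), although it minimizes a bounded loss.

We also determine the learning rates, which are summarized in Table 1. For the Gaussian kernel, they are described by
$$r(m,k,n)=m^{-\frac{\beta}{\beta+1}}+\frac km+\min\left\{\sqrt{\frac{kn}{m}},\ \Big(\frac{\sqrt n}{m}\Big)^{\frac{\beta}{\beta+1}},\ m^{-\frac\beta2}\right\}. \tag{2}$$
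The first two terms are the rate of ramp-SVM, and the third is the price of the $\ell_1$-penalty. When $n\ge m^{1-\beta}$, the first outlier already incurs this price in full.

| method | kernel | outliers | excess error |
|---|---|---|---|
| ramp-LPSVM (Huang et al., 2014) | any | none | $O(m^{-\beta/(4\beta+2)})$ |
| ramp-LPSVM | worst case | $k\ge1$ | $\Theta(m^{-\beta/2}+k/m)$ |
| ramp-LPSVM | Gaussian | $k\ge1$ | $r(m,k,n)$, up to $\sqrt{\log m}$ |
| ramp-SVM, constrained ramp-LPSVM | any | $k\ge1$ | $O(m^{-\beta/(\beta+1)}+k/m)$ |

Table 1: Learning Rates under Assumption 1

Section 2 gives the upper bounds and introduces the constrained method. Section 3 shows how a single outlier reverses the classifier. Section 4 proves that the rates are sharp, and Section 5 concludes.

## 2. Theoretical Properties

In this section, we first construct a feasible point of (1) with a small objective value. It leads to an error decomposition, and then to the upper bounds in Theorem 2.

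Let $\mathbf z$ be drawn independently from a distribution $\rho$. A contaminated sample $\tilde{\mathbf z}$ consists of $\mathbf z$ and at most $k$ further points of $X\times\{-1,1\}$, where $1\le k\le m$. These *outliers* may depend on $\mathbf z$. The methods are run on $\tilde{\mathbf z}$, with $|\tilde{\mathbf z}|$ in place of $m$. A minimizer always means a global minimizer.

Write $\mathcal R(F)=\mathbb E\,\phi(yF(x))$, and let $\mathcal R_{\mathbf z}$ be its empirical version. The Bayes error $\mathcal R^*$ is also the minimum of $\mathcal R$ (Huang et al., 2014). A misclassified point has loss 1, so the excess misclassification error satisfies
$$\mathcal E(F):=\mathrm{Prob}\{\mathrm{sgn}\,F(x)\ne y\}-\mathcal R^*\le\mathcal R(F)-\mathcal R^*.$$
We use the approximation error of Huang et al. (2014),
$$\mathcal A(\lambda)=\inf_{f\in\mathcal H_{\mathcal K},\,b\in\mathbb R}\ \frac\lambda2\|f\|_{\mathcal K}^2+\mathcal R(f+b)-\mathcal R^*,$$
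together with their assumption.

**Assumption 1** *There are $0<\beta\le1$ and $c_\beta>0$ such that $\mathcal A(\lambda)\le c_\beta\lambda^\beta$ for all $\lambda>0$.*

Wu and Zhou (2005) used the solution of a quadratic program as a feasible point of the linear one; see also Balcan et al. (2008). We apply their idea to the well-classified points only. This avoids the term proportional to $\mathcal R^*$ in Theorem 4 of Huang et al. (2014).

**Proposition 1** *Let $M(\mathbf z)$ be the infimum of (1), on the clean sample, under the additional condition $\|f\|_{\mathcal K}^2=\Omega(f)$. Then $\mathbb EM(\mathbf z)\le\mathcal R^*+8\mathcal A(\mu)$.*

**Proof** Fix $G=g+b$ with $g\in\mathcal H_{\mathcal K}$. We claim that
$$\mathrm{Prob}\{yG(x)<1/2\}-\mathcal R^*\le2\big(\mathcal R(G)-\mathcal R^*\big). \tag{3}$$
Condition on $x$, and let $p$ be the larger of the two label probabilities. If $|G(x)|\ge1/2$, then $yG(x)<1/2$ implies $\phi(yG(x))=1$, and the conditional inequality follows. If $|G(x)|<1/2$, the conditional left side equals $p$. The conditional ramp risk is at least $1-p/2$, which exceeds $1-p$ by $p/2$. This proves (3).

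Let $I=\{i:y_iG(x_i)\ge1/2\}$. Minimize $\frac12\|f\|_{\mathcal K}^2$ over $(f,b')$ subject to $y_i(f(x_i)+b')\ge1$ for $i\in I$. The function $2G$ is feasible. The Karush-Kuhn-Tucker conditions give $f=\sum_{i\in I}\alpha_iy_i\mathcal K(\cdot,x_i)$ with $\alpha\succeq0$, $\sum_i\alpha_iy_i=0$, and
$$\Omega(f)=\sum_i\alpha_iy_i(f(x_i)+b')=\|f\|_{\mathcal K}^2\le4\|g\|_{\mathcal K}^2.$$
Hence $M(\mathbf z)\le4\mu\|g\|_{\mathcal K}^2+1-|I|/m$. Take expectations, apply (3), and take the infimum over $G$. ■

Proposition 1 suggests adding the constraint
$$\|f\|_{\mathcal K}^2\le\Omega(f) \tag{4}$$
to (1). We call the result *constrained ramp-LPSVM*. Its objective is still piecewise linear. Its feasible set is convex, though no longer polyhedral.

Let $\hat F=\hat f+\hat b$ be a minimizer on $\tilde{\mathbf z}$ for any of the three methods, and let $P$ be the corresponding penalty, $\mu\Omega$ or $\frac\mu2\|\cdot\|_{\mathcal K}^2$. The functions defining $M(\mathbf z)$ are feasible for each method and satisfy $P\le\mu\Omega$. Since $|\mathcal R_{\tilde{\mathbf z}}-\mathcal R_{\mathbf z}|\le k/m$, we obtain the error decomposition
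$$\mathcal E(\hat F)\le\big\{\mathcal R(\hat F)-\mathcal R_{\mathbf z}(\hat F)-P(\hat f)\big\}+\big\{M(\mathbf z)-\mathcal R^*\big\}+\frac{2k}m. \tag{5}$$
Let $\mathcal E_k$ be the (outer) expectation of the supremum of $\mathcal E(\hat F)$ over all $\tilde{\mathbf z}$ and all minimizers.

**Theorem 2** *Let $m\ge3$.*

*(i) For ramp-LPSVM with $\mu=9/\sqrt m$,*
$$\mathcal E_k\le8\mathcal A(\mu)+\frac{12}{\sqrt m}+\frac{2k}m.$$
*Under Assumption 1, this is $O(m^{-\beta/2}+k/m)$.*

*(ii) For ramp-SVM and constrained ramp-LPSVM with any $\mu>0$,*
$$\mathcal E_k\le8\mathcal A(\mu)+\frac{41}{\mu m}+\frac{12}{\sqrt m}+\frac{2k}m.$$
*Under Assumption 1 with $\mu=m^{-1/(\beta+1)}$, this is $O(m^{-\beta/(\beta+1)}+k/m)$.*

*(iii) Suppose Assumption 1 holds for a Gaussian kernel of any bandwidth. For some $\mu$ depending only on $m,k,n,\beta$, ramp-LPSVM satisfies*
$$\mathcal E_k\le C(1+c_\beta)\sqrt{\log m}\ r(m,k,n),$$
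*where $C$ is an absolute constant.*

The proof is in Appendix A. The bound for ramp-SVM is a standard consequence of Rademacher estimates (Bartlett and Mendelson, 2002) and is included for comparison.

## 3. Reversal by a Single Outlier

Suppose $y(f(x)+b)\ge1$ almost surely, with $\|f\|_{\mathcal K}\le R$ and $R\ge1$. Then $\mathcal A(\lambda)\le\lambda R^2/2$. With one outlier, Theorem 2 gives any fixed accuracy from $O(R^2)$ samples for ramp-SVM, and from $O(R^4)$ samples for ramp-LPSVM. We now show that the fourth power is necessary.

In the example, a correct classifier needs $\Omega(f)$ of order $N\asymp R^2$. A function that merely memorizes the sample has norm of order $\sqrt m$. The outlier supplies such a function as a single basis function, and (1) prefers it when $\sqrt m\ll N$.

From now on, we multiply the objective by the sample size and write it as
$$\Psi=\theta\,\Omega(f)+\sum_{(x,y)\in\tilde{\mathbf z}}\phi(yF(x)),\qquad\theta=\mu|\tilde{\mathbf z}|.$$
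The sum is called the total loss.

**Theorem 3** *For each $0<\varepsilon<1/2$, there is $C_\varepsilon$ with the following property. Let $N\ge2$ and $C_\varepsilon N\log N\le m\le N^2/C_\varepsilon$. Then there are a distribution on some $[0,1]^n\times\{-1,1\}$ and a function $F^\dagger=f^\dagger+b^\dagger$ such that $yF^\dagger(x)\ge1$ almost surely and $\|f^\dagger\|_{\mathcal K}\le17\sqrt N$ for the Gaussian kernel with $\sigma=1$. With probability at least $1-\varepsilon$, there is $u\in[0,1]^n$ with $F^\dagger(u)\ge1$ such that Gaussian ramp-LPSVM behaves as follows.*

*(i) For $\sigma=1$ and $0<\mu\le1/(C_\varepsilon N)$, every minimizer on $\mathbf z$ has misclassification error $0$.*

*(ii) For the same parameters, every minimizer on $\mathbf z\cup\{(u,1)\}$ has error at least $1-\varepsilon$.*

*(iii) For all $\sigma>0$ and $\mu>0$, every minimizer on $\mathbf z\cup\{(u,1)\}$ has error at least $1/2-\varepsilon$.*

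**Proof** Put $\delta=\varepsilon/10$. Throughout, $C_\varepsilon$ is sufficiently large, which also makes $N$ and $m/N$ large.

*The distribution.* Take $N$ groups, each containing $D=\lceil m/(\delta N)\rceil$ sites. The $j$th site of group $s$ is $e_s/\sqrt2+e_{s,j}$, where all the $e$'s are distinct coordinate vectors. The input is uniform on the sites. Its label is the label $y_s$ of its group, and exactly $\lfloor(1/2-5\delta)N\rfloor$ groups are positive. Each class has at least $N/5$ groups.

Call a site *seen* if it occurs in $\mathbf z$. A group has on average $m/N$ sample points and at least $(1-\delta/2)m/N$ seen sites. Chernoff's bound applies to both counts, since occupancy indicators are negatively associated (Dubhashi and Ranjan, 1998). Thus, with probability at least $1-\varepsilon$, every group has at most $(1+\delta)m/N$ sample points and at least $(1-\delta)m/N$ seen sites. We work on this event.

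*The outlier.* Let $J$ consist of the seen positive sites and the unseen negative sites. Define
$$u=t\sum_{(s,j)\in J}e_{s,j},\qquad t=(2|J|)^{-1/2}.$$
Distinct sites have squared distance 2 within a group and 3 otherwise. Also, $\|u\|^2=1/2$ and $\|u-x\|^2=2-2t\mathbf 1_J(x)$ for every site $x$. Set
$$q=e^{-1/\sigma^2},\qquad g=q^2-q^3,\qquad w=1-q^2,\qquad h=q^2(q^{-2t}-1).$$
Then $2tg\le h\le w$, because $q^{-2t}-1\ge2t(1-q)$ and $t<1$. On the sites,
$$\mathcal K(x,x')=q^3+g\mathbf 1\{\text{same group}\}+w\mathbf 1\{x=x'\},\qquad\mathcal K(u,x)=q^2+h\mathbf 1_J(x).$$
Let $\alpha_0$ be the coefficient of the outlier. Let $\alpha_x$ and $A_s$ be the sums of the coefficients at site $x$ and in group $s$. A feasible function then has the values
$$F(x)=b_0+h\alpha_0\mathbf 1_J(x)+y_s(gA_s+w\alpha_x),\qquad x\text{ in group }s. \tag{6}$$
Here $b_0$ collects the offset and all constant terms, so it is a free parameter. For $\sigma=1$, we have $g>1/12$ and $g+w<1$.

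*The target function.* Let $\sigma=1$. For any real vector $v$ indexed by the sites,
$$\Big(\sum_sy_s\sum_{x\in s}v_x\Big)^2\le N\sum_s\Big(\sum_{x\in s}v_x\Big)^2\le\frac Ng\sum_{x,x'}v_xv_{x'}\mathcal K(x,x').$$
Hence the labels have an interpolant $f_0$ with $\|f_0\|_{\mathcal K}\le\sqrt{12N}$. Take
$$F^\dagger=f_0+3(1+\sqrt{12N})\big(\mathcal K(0,\cdot)-e^{-3/2}\big).$$
The last bracket vanishes on the sites and exceeds $1/3$ at $u$. Since $|f_0(u)|\le\sqrt{12N}$, this function has the stated properties.

We will use one observation in both (i) and (ii). Call a seen site *regular* if $w\alpha_x+\phi(y_sF(x))<1/2$. By (6), a regular site satisfies
$$y_s\big(b_0+h\alpha_0\mathbf 1_J(x)\big)+gA_s>1/2. \tag{7}$$

*Part (i).* Here $\alpha_0=0$ and $\theta\le m/(C_\varepsilon N)$. The choice $b_0=0$, $A_s=1/g$ has no loss. A minimizer therefore has $\Omega\le12N$ and total loss at most $12m/C_\varepsilon$.

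If $y_sb_0<0$ and $A_s\le|b_0|$, every sample point of group $s$ has loss 1. This can happen for at most $N/10$ groups. Hence $\Omega\ge|b_0|N/10$, and $|b_0|\le120$.

For fixed $b_0$, the objective separates over the groups, and $A_s=121/g$ gives no loss in group $s$. So a minimizer has $A_s\le1452$ and loss at most $1452\theta$ in each group. Each group has at least $m/(2N)$ seen sites, and $1452(1+\theta)<m/(4N)$. Thus each group contains a regular site. By (6) and (7), all sites are classified correctly.

*The effect of the outlier.* Let $m_+$ be the number of positive points in $\mathbf z$. Consider three feasible points, all with $b_0=-1$:

- $\alpha_0=2/h$, with all other coefficients zero;
- coefficient $2/w$ on every positive point, including $u$, and zero on the others;
- all coefficients zero.

The first two have no loss on $\mathbf z$, by (6). They have no loss at $u$ either, since $F(u)\ge-1+w\alpha_0\ge1$. The third has total loss $m_++1$. Every minimizer on the contaminated sample therefore satisfies
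$$\Psi\le2\theta/h\qquad\text{and}\qquad\Psi\le2(m_++1)\min\{1,\theta/w\}. \tag{8}$$
In particular, for every $\sigma$ and $\mu$,
$$g\Omega\le2g/h\le\sqrt{2ND}\le2\sqrt{m/\delta}\le\delta^2N. \tag{9}$$
Call a group *light* if $gA_s\le\delta$. By (9), all but at most $\delta N$ groups are light. Call an unseen site of a light group *fresh*. The fresh sites have total probability at least $1-2\delta$.

*Part (ii).* By (8) and (9), the sum of $\Omega$ and the total loss is at most $12(1+\theta)N\le m/20$. Each class has more than $m/8$ seen sites in light groups, so one of them is regular. Then (7) gives
$$b_0+h\alpha_0>1/2-\delta,\qquad b_0<-1/2+\delta.$$
Fresh positive sites lie outside $J$, and fresh negative sites lie in $J$. By (6), every fresh site is misclassified.

*Part (iii).* Suppose that a fresh site of each class is classified correctly. Then $b_0\ge-\delta$ and $b_0+h\alpha_0<\delta$. Every seen site of a light group now has margin at most $2\delta+w\alpha_x$. Its contribution to $\Psi$ is at least
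$$\theta\alpha_x+\phi(2\delta+w\alpha_x)\ge(1-2\delta)\min\{1,\theta/w\}.$$
There are at least $(1-\delta)^2m$ such sites, so $\Psi\ge(1-4\delta)m\min\{1,\theta/w\}$. This contradicts (8), because $2(m_++1)\le(1-9\delta)m+2$. Hence all fresh sites of one class are misclassified, and the error is at least $1/2-7\delta-1/N\ge1/2-\varepsilon$. ■

The same point $u$ works for all $\mu$ and $\sigma$. Tuning them cannot repair the classifier, even with unlimited clean validation data. On the same distribution, ramp-SVM and constrained ramp-LPSVM attain expected error $O(\sqrt{N/m})$ against any single outlier, by Theorem 2(ii).

## 4. Sharpness of the Learning Rates

The lower bounds combine two effects. If $\mu$ is large, ramp-LPSVM ignores sites of small probability. If $\mu$ is small, it uses the outliers to fit label noise. We first construct an example with $\ell$ clusters of dimension $d$, and then choose $\ell$ and $d$.

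**Proposition 4** *There is an absolute constant $c>0$ with the following property. Let $0<\beta\le1$, and let $m$ be sufficiently large in terms of $\beta$. Let $\ell,d$ be positive integers with $d\le n$ and $\ell^{1+\beta}d\le m^{1-\beta}$. Then there are a Gaussian kernel on $[0,1]^n$ and a distribution satisfying Assumption 1 with $c_\beta=3$ such that, with probability at least $1/200$, at most $\ell$ outliers force*
$$\mathcal E(\hat F)\ge c\sqrt{\ell d/m}$$
*for every $\mu>0$ and every minimizer of ramp-LPSVM. If $d=1$, no outlier is needed.*

**Proof** Set
$$L=\ell d,\qquad\nu=\frac m{20L},\qquad\theta_0=10^{-5}\sqrt{\frac m\ell},\qquad p=\frac{\theta_0}{1600m},\qquad N=\Big\lceil\frac{p^{\beta-1}}{40}\Big\rceil.$$
Since $L\le m^{1-\beta}$, both $\nu$ and $\theta_0$ tend to infinity with $m$, uniformly in $\ell$ and $d$. Moreover, $N\le p^{\beta-1}\le m$ and $p^\beta/40\le Np\le1/20$.

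*The distribution.* Measuring lengths in units of $\sigma$, we use three kinds of components.

- There are $\ell$ clusters of the form $\{o+e_1,\dots,o+e_d\}$. Each of their $L$ sites has probability $1/(20L)$ and $\mathbb E(y|x)=\nu^{-1/2}$.
- There are $N$ isolated sites with label $-1$, each of probability $p$.
- There are $m^3$ isolated *background* sites with label $1$. They share the remaining probability, which is at least $0.9$, equally.

Place the isolated sites and the unit balls around the points $o$ so far apart that the kernel between different components is at most $m^{-5}$. For small $\sigma$, the configuration fits in $[0,1]^n$.

The constant function $1$ has excess ramp risk $Np$. The function $1.1-2.2\sum_a\mathcal K(a,\cdot)$, summed over the negative isolated sites, has none. Its kernel part has squared norm at most $6N$. Therefore
$$\mathcal A(\lambda)\le3N\min\{p,\lambda\}\le3Np^{1-\beta}\lambda^\beta\le3\lambda^\beta.$$

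*The event.* For a cluster site $x$, let $S_x$ be the sum of the labels observed there. Call $x$ *deceptive* if $S_x\le-\sqrt\nu$. The variable $S_x$ has mean $\sqrt\nu$ and variance $(1+o(1))\nu$. By the Berry-Esseen theorem, the probability that $x$ is deceptive tends uniformly to the standard normal tail at 2, which exceeds $1/50$. Hence, with probability at least $1/100$, at least $L/100$ sites are deceptive.

Two applications of Markov's inequality show that, with probability at least $1-1/400$, at least half of the negative isolated sites occur at most $\theta_0/2$ times. With probability at least $1-1/400$, there are at least $0.8m$ background points and all are distinct. We work on the intersection of these events, which has probability at least $1/200$.

*The outliers.* If $d\ge2$, add to each cluster the point
$$u=o+d^{-1/2}\sum_{j\in J}e_j,\qquad J=\{j:S_{o+e_j}<0\},$$
with label $-1$. Ignore for the moment the kernel values between components. We claim that, for any offset $b'\in[-1,1]$, coefficients of total size $45\sqrt d$ suffice to give a majority label margin at least 1 at every seen site of the cluster.

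For $d=1$, put coefficient 2 on a point with a majority label. For $d\ge2$, the value $\mathcal K(u,o+e_j)$ equals $\kappa=e^{-1-|J|/d}\ge e^{-2}$ outside $J$, and is at least $\kappa(1+2/\sqrt d)$ on $J$. Give $u$ the coefficient $2\sqrt d/\kappa$. The function then equals $b'-2\sqrt d\le-1$ outside $J$, and is at least 4 lower on $J$.

If no site has $S_x>0$, this suffices. Otherwise, give a positive point at such a site the coefficient $e^2(1-b'+2\sqrt d)$. The kernel between distinct sites is $e^{-2}$, so the values become at least $1$ outside $J$ and at most $-3$ on $J$. The two coefficients sum to at most $6e^2\sqrt d<45\sqrt d$, which proves the claim.

*The case $\theta\le\theta_0$.* Given a minimizer $\hat F$, we construct a competitor. Clip its offset to $[-1,1]$, and use the coefficients just described in the clusters. If $\theta\ge1/m$, keep the coefficients at the isolated sites. Without interactions, clipping does not increase the loss there: the margin has the form $y\hat b+\alpha_x$ with $\alpha_x\ge0$. If $\theta<1/m$, give every isolated sample point coefficient 2 instead. This removes its loss, at a total penalty of at most 2.

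All coefficient sums used in this comparison are at most $m^3$, since $\Omega(\hat f)\le2m/\theta\le2m^2$ in the first case. Restoring the interactions therefore changes the comparison by at most 1. The outliers have total loss at most $\ell$.

Let $Q$ be the sum, over the cluster sites, of the smaller label count in $\mathbf z$. By optimality, the loss of $\hat F$ on the clean cluster points is at most
$$Q+45\theta_0\ell\sqrt d+\ell+3\le Q+L\sqrt\nu/200.$$
Each site contributes at least its smaller label count. A deceptive site with $\hat F(x)\ge0$ contributes at least $\sqrt\nu$ more. Thus $\hat F<0$ on at least $L/200$ sites, and $\mathcal E(\hat F)\ge\nu^{-1/2}/4000$.

*The case $\theta>\theta_0$.* Consider an isolated site occurring at most $\theta_0/2$ times. Deleting its coefficient $\alpha_x$ saves $\theta\alpha_x$ and adds at most $(\theta_0/2+2m^{-4})\alpha_x$ to the loss. Hence $\alpha_x=0$. Since $\Omega(\hat f)\le m$, we have $|\hat F(x)-\hat b|\le0.01$ at all these sites, including the background sites.

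If $\hat b\le0.1$, the background loss exceeds $0.7m$. This is impossible, because the constant function $1$ has $\Psi\le0.2m+\ell$. So $\hat b>0.1$, and at least half of the negative isolated sites are misclassified. This gives $\mathcal E(\hat F)\ge p^\beta/80$. Finally, $p$ is a constant multiple of $(\ell m)^{-1/2}$, and $(\ell m)^{-\beta}\ge\ell d/m$ by hypothesis. ■

We can now match Theorem 2.

**Theorem 5** *There is an absolute constant $c>0$ with the following property. Let $0<\beta\le1$, let $m$ be sufficiently large in terms of $\beta$, and let $n\ge1$ and $1\le k\le m$. Then there are a Gaussian kernel on $[0,1]^n$ and a distribution satisfying Assumption 1 with $c_\beta=3$ such that, with probability at least $1/200$, at most $k$ outliers force*
$$\mathcal E(\hat F)\ge c\,r(m,k,n)$$
*for every $\mu>0$ and every minimizer of ramp-LPSVM. In particular, the worst-case rate over all kernels is of order $m^{-\beta/2}+k/m$.*

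**Proof** It suffices to obtain the largest of the three terms in (2). Write $\ell_d=(m^{1-\beta}/d)^{1/(1+\beta)}$, so that
$$\sqrt{\ell_dd/m}=(\sqrt d/m)^{\beta/(\beta+1)}.$$
For the first term, apply Proposition 4 with $d=1$ and $\ell=\lfloor\ell_1\rfloor$.

For the third term, take $d=\min\{n,\lfloor m^{1-\beta}\rfloor\}$ and $\ell=\min\{k,\lfloor\ell_d\rfloor\}$. If $d=n$, then $\sqrt{2\ell d/m}$ is at least the smaller of the first two entries of the minimum in (2). If $d<n$, it is at least the last entry.

If the second term is largest, then $k\ge\sqrt m$, and we use the usual outvoting argument (cf. Kearns and Li, 1993). Concentrate the input at one point $x$ with $\mathbb E(y|x)=k/(2m)$, so that $\mathcal A=0$. By Cantelli's inequality, the labels sum to less than $k$ with probability at least $1/5$. After $k$ copies of $(x,-1)$ are added, every minimizer is negative at $x$ and has excess error $k/(2m)$.

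For $n\ge m^{1-\beta}$, the minimum in (2) equals $m^{-\beta/2}$. The last assertion now follows from Theorem 2(i). ■

The examples so far depend on $m$. For a suitable kernel, one outlier forces the exponent $\beta/2$ on a single fixed problem with one-dimensional inputs.

**Theorem 6** *For each $0<\beta<1$, there are a Mercer kernel on a compact subset of $\mathbb R$, a distribution satisfying Assumption 1, and $c>0$ with the following property. With probability tending to one as $m\to\infty$, one outlier forces*
$$\mathcal E(\hat F)\ge c\,m^{-\beta/2}(\log m)^{-2\beta}$$
*for every $\mu>0$ and every minimizer of ramp-LPSVM.*

**Proof** In this proof, logarithms are to base 2 and constants may depend on $\beta$.

*The kernel.* Identify the Cantor set $\mathcal C$ with the binary sequences. A cylinder of level $i$ fixes the first $i$ digits. On $\mathcal C$, set
$$\mathcal K(x,x')=\frac12\sum_{i\ge0}(i+1)^{-2}\,\mathbf 1\{x,x'\text{ lie in the same cylinder of level }i\}.$$
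Let $j\ge2$, and let $J$ be a union of at most $2^j$ cylinders of level $3j$. Then $\|\mathbf 1_J\|_{\mathcal K}\le(3j+1)2^{(j+1)/2}$ and $\|1\|_{\mathcal K}\le\sqrt2$. So $\psi_J=2\cdot\mathbf 1_J-1$ has norm at most $T_j/j$, where $T_j=13j^22^{j/2}$.

For every such pair $(j,J)$, add a site $u_{j,J}$. Its feature vector is $\psi_J/T_j$ plus a new orthogonal vector of length $1/j$. Also add sites $a_s^+,a_s^-$ for $s\ge2$, with new orthogonal feature vectors of squared length $1/\log s$. The added feature vectors tend to zero. Placing their sites at $2+1/i$, $i\ge1$, and giving the point 2 the zero vector, we obtain a continuous kernel on a compact set.

*The distribution.* Give $\mathcal C$ probability $1/2$, with independent fair digits and $\mathrm{Prob}(y=1|x)=3/4$. Give $a_s^\pm$ the label $\pm1$ and probability $p_s$ proportional to $s^{-1}(s\log s)^{-\gamma}$, where $\gamma=\beta/(1-\beta)$. Then
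$$\sum_{s>N}p_s\asymp(N\log N)^{-\gamma}. \tag{10}$$
Fitting the Bayes rule on $\mathcal C$ and on the sites with $s\le N$ gives $\mathcal A(\lambda)\le C\big(\lambda N\log N+(N\log N)^{-\gamma}\big)$. Optimizing over $N$ proves Assumption 1.

*The event and the outlier.* Let $j=\lceil\log m\rceil$, $\theta_0=m/(200T_j)$ and $i_0=\lceil3j/4\rceil$. With probability tending to one, the following hold.

- No two sample points share a cylinder of level $3j$.
- Every cylinder of level $i_0$ contains at least $m2^{-i_0}/10$ negative points.
- Every site $a_s^\pm$ with $6mp_s\le\theta_0\log s$ occurs fewer than $\theta_0\log s$ times.

The first statement is a union bound, and the others follow from Chernoff's bound. For the third, the failure probability is at most $2\sum_{s\ge2}s^{-\theta_0}$. Let $J$ be the union of the cylinders of level $3j$ that contain positive sample points. Add the outlier $(u_{j,J},1)$.

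*The case $\theta>\theta_0$.* The deletion argument of Proposition 4 shows that the sites in the third statement have zero coefficients. There $\hat F=\hat b$, so one site of each pair is misclassified. These pairs include all those with $s\log s\ge CT_j^{1-\beta}$. By (10), $\mathcal E(\hat F)\ge cT_j^{-\beta}$, as required.

*The case $\theta\le\theta_0$.* Clip the offset of $\hat F$ to $b'\in[-1,1]$, and keep the coefficients of the sites $a_s^\pm$. Their loss does not increase. Delete the coefficients in $\mathcal C$, and give the outlier coefficient $2T_j$. The new function is $b'+2\psi_J$ on $\mathcal C$, and it has no loss there or at the outlier.

By optimality, the coefficients of $\hat F$ in $\mathcal C$ sum to at most $2T_j$, and its loss in $\mathcal C$ is at most $2\theta_0T_j=m/100$. Among the cylinders of level $i_0$, at most $4T_j=o(2^{i_0})$ have coefficient sum above $1/2$. At most $2^{i_0}/5$ have loss at least $1/2$ at all their negative points.

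Each remaining cylinder contains a point $x\notin J$ with $\hat F(x)<-1/2$. Basis functions centered elsewhere in $\mathcal C$ are constant on this cylinder, and the outlier's is constant on $\mathcal C\setminus J$. The other terms vary by at most $1/2$ in total. Hence $\hat F<0$ on the part of the cylinder outside $J$. Since $J$ has probability at most $2^{-2j}$, we obtain $\mathcal E(\hat F)\ge1/5-o(1)$. ■

## 5. Conclusion

The ramp loss bounds what an outlier contributes to the empirical risk, but it does not control the basis function that the outlier supplies. For ramp-LPSVM, one outlier can force order $R^4$ samples where ramp-SVM needs order $R^2$. It also limits the worst-case learning exponent to $\beta/2$, whereas ramp-SVM keeps $\beta/(\beta+1)$. The constraint (4) removes both gaps.

These results concern global minimizers and outliers chosen after the sample is seen. They do not contradict the good behavior reported for random label flips in low dimension. The factor $\sqrt{\log m}$ between Theorem 2(iii) and Theorem 5 remains open.

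## Appendix A.

This appendix proves Theorem 2. Fix two samples $\mathbf z,\mathbf z'$ of size $m$, and let $\epsilon_i$ be independent uniform signs. For a function class $\mathcal F$, define
$$Z(\mathcal F)=\sup_{F\in\mathcal F}\frac1m\sum_{i=1}^m\epsilon_i\big[\phi(y_i'F(x_i'))-\phi(y_iF(x_i))\big].$$
We use two standard tools (see Boucheron et al., 2013). First, changing one sign changes $Z$ by at most $2/m$. By the bounded differences inequality, $Z-\mathbb E_\epsilon Z$ is sub-Gaussian with variance factor $1/m$. Consequently,
$$\mathrm{Prob}\{Z>\mathbb E_\epsilon Z+t\}\le e^{-mt^2/2},\qquad\mathbb E_\epsilon Z\Big(\bigcup_{j\le Q}\mathcal F_j\Big)\le\max_j\mathbb E_\epsilon Z(\mathcal F_j)+\sqrt{\frac{2\log Q}m}. \tag{11}$$
Second, the contraction inequality states that $\mathbb E\sup_v\sum_i\epsilon_i\psi_i(v_i)\le\mathbb E\sup_v\sum_i\epsilon_iv_i$ for 1-Lipschitz functions $\psi_i$. Applied to each sample, it gives, for any fixed $F_0$,
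$$\mathbb E_\epsilon Z\big(\{F_0+f+b:\|f\|_{\mathcal K}\le\tau,\ |b|\le\tau\}\big)\le4\tau/\sqrt m. \tag{12}$$

For an integer $B\ge1$, let $\mathcal G_B=\{f+b:\|f\|_{\mathcal K}\le B,\ b\in\mathbb R\}$. Let $\mathcal F_B\subset\mathcal G_B$ consist of the functions $\sum_jc_j\mathcal K(u_j,\cdot)+b$ with $\sum_j|c_j|\le B$ and at most $k$ centers outside the $2m$ inputs.

**Lemma 7** *For every kernel, $\mathbb E_\epsilon Z(\mathcal G_B)\le8B/\sqrt m$. For a Gaussian kernel, $m\ge3$ and $B\le m$,*
$$\mathbb E_\epsilon Z(\mathcal F_B)\le\frac C{\sqrt m}\min\Big\{B\sqrt{n\log m},\ B\sqrt{\log m}+kn\log m\Big\}^{1/2},$$
*where $C$ is an absolute constant.*

**Proof** If $\|f\|_{\mathcal K}\le B$, clipping $b$ to $[-B-1,B+1]$ changes no loss value. So (12) gives the first bound.

For the second, we use Maurey's sampling argument (Pisier, 1981); see Williamson et al. (2000) for its use in learning. Let $W$ be a finite set of centers, and let $\Lambda^2\ge\log(2|W|+1)$. We claim that the expansions on $W$ with absolute coefficient sum at most $B$ are covered by $Q$ balls of $\mathcal H_{\mathcal K}$ of radius $\tau$, where
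$$\tau^2+\log Q\le3B\Lambda. \tag{13}$$
If $B\le\Lambda$, one ball of radius $B$ suffices. Otherwise, write the expansion as the mean of a random element of $\{0\}\cup\{\pm B\mathcal K(v,\cdot):v\in W\}$. An average of $s=\lceil B/\Lambda\rceil$ independent copies has mean squared error at most $B^2/s$. There are at most $(2|W|+1)^s$ such averages, which proves (13).

Next we discretize the centers, regarding the Gaussian kernel as defined on all of $\mathbb R^n$. Around each of the $2m$ inputs, take a minimal $\sigma m^{-2}$-net of the ball of radius $\sigma\sqrt{2\log m}$. Let $V$ be the union of these nets and one point outside all the balls. Then $\log|V|\le Cn\log m$.

The kernel is $1/\sigma$-Lipschitz in its center. For a center outside the balls, it is at most $m^{-2}$ on all the inputs. Thus any center can be replaced by a point of $V$, with an error of at most $m^{-2}$ on the inputs. Such replacements change each value of an expansion by at most $1/m$, and cost at most $2/m$ in $Z$.

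To obtain the first entry of the minimum, move all centers to $V$ and use (13) with $\Lambda=C\sqrt{n\log m}$. Round the clipped offset to one of $2B+3\le e^{2B}$ integers. Then (11) and (12) give
$$\mathbb E_\epsilon Z(\mathcal F_B)\le\frac{4(\tau+1)+\sqrt{2(\log Q+2B)}}{\sqrt m}+\frac2m, \tag{14}$$
which is the required estimate.

For the second entry, move only the $k$ outside centers to $V$. Round their coefficients to multiples of $1/k$, which causes an error of norm at most 1. The number of resulting functions is at most $(|V|(2Bk+1))^k\le e^{Ckn\log m}$. Cover the rest of the expansion by (13), with $W$ the set of inputs and $\Lambda=C\sqrt{\log m}$. Applying (14) to the combined cover finishes the proof. ■

**Proof of Theorem 2.** By (5) and Proposition 1, it remains to bound the expectation of
$$\Delta=\sup\big\{\mathcal R(\hat F)-\mathcal R_{\mathbf z}(\hat F)-P(\hat f)\big\},$$
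where the supremum is over all contaminations and minimizers.

First consider ramp-LPSVM with $\mu\ge1/m$. Comparison with $f=0$ gives $\Omega(\hat f)\le m$. Put $B=\max\{1,\lceil\Omega(\hat f)\rceil\}$. Then $P(\hat f)\ge\mu(B-1)$, and $\hat F\in\mathcal F_B$ for every $\mathbf z'$.

Let $\mathbf z'$ be an independent copy of $\mathbf z$. The classes $\mathcal F_B$ are unchanged when points are exchanged between the samples, so symmetrization applies (cf. Cannon et al., 2002):
$$\mathbb E\Delta\le\mathbb E\max_{B\le m}\big\{Z(\mathcal F_B)-\mu(B-1)\big\}.$$
By (11), the probability that $Z(\mathcal F_B)>\mathbb E_\epsilon Z(\mathcal F_B)+2\sqrt{(\log B)/m}+t$ for some $B$ is at most $\sum_BB^{-2}e^{-mt^2/2}$. Let $\zeta(B)$ be any of the deterministic bounds in Lemma 7. Integrating over $t\ge0$ gives
$$\mathbb E\Delta\le\max_B\Big\{\zeta(B)+2\sqrt{\frac{\log B}m}-\mu(B-1)\Big\}+\frac3{\sqrt m}. \tag{15}$$

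For (i), use $\zeta(B)=8B/\sqrt m$ and $2\sqrt{\log B}\le B$. With $\mu=9/\sqrt m$, we obtain $\mathbb E\Delta\le12/\sqrt m$.

For (ii), both methods satisfy $P(\hat f)\ge\frac\mu2\|\hat f\|_{\mathcal K}^2$. Repeating the argument with the classes $\mathcal G_B$, $B\ge1$, gives
$$\mathbb E\Delta\le\max_B\Big\{\frac{9B}{\sqrt m}-\frac\mu2(B-1)^2\Big\}+\frac3{\sqrt m}\le\frac{41}{\mu m}+\frac{12}{\sqrt m}.$$

For (iii), take $\Lambda=\sqrt{n\log m}$ or $\Lambda=\sqrt{\log m}$, and put $\mu=(\Lambda/m)^{1/(\beta+1)}\ge1/m$. We may assume $\mu\le1$, since otherwise the corresponding bound below is trivial. Use $\log B\le B\Lambda$ and
$$C\sqrt{B\Lambda/m}-\mu B\le\frac{C^2\Lambda}{4\mu m}=\frac{C^2}4\mu^\beta.$$
Lemma 7 and (15) then bound $\mathcal E_k$, for the two choices respectively, by $C(1+c_\beta)$ times
$$\Big(\frac{\sqrt{n\log m}}m\Big)^{\frac\beta{\beta+1}}+\frac km\qquad\text{and}\qquad\Big(\frac{\sqrt{\log m}}m\Big)^{\frac\beta{\beta+1}}+\sqrt{\frac{kn\log m}m}+\frac km.$$
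Selecting the best of these two choices and the choice in (i) proves (iii). ■

## References

M.-F. Balcan, A. Blum, and N. Srebro. Improved guarantees for learning via similarity functions. In *Conference on Learning Theory*, 2008.

P.L. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: risk bounds and structural results. *Journal of Machine Learning Research*, 3:463–482, 2002.

B. Biggio, B. Nelson, and P. Laskov. Poisoning attacks against support vector machines. In *International Conference on Machine Learning*, 2012.

A. Blum, S. Hanneke, J. Qian, and H. Shao. Robust learning under clean-label attack. In *Conference on Learning Theory*, 2021.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

A. Cannon, J.M. Ettinger, D. Hush, and C. Scovel. Machine learning with data dependent hypothesis classes. *Journal of Machine Learning Research*, 2:335–358, 2002.

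A. Christmann and I. Steinwart. On robustness properties of convex risk minimization methods for pattern recognition. *Journal of Machine Learning Research*, 5:1007–1034, 2004.

R. Collobert, F. Sinz, J. Weston, and L. Bottou. Trading convexity for scalability. In *International Conference on Machine Learning*, 2006.

D. Dubhashi and D. Ranjan. Balls and bins: a study in negative dependence. *Random Structures & Algorithms*, 13(2):99–124, 1998.

R. Hable and A. Christmann. On qualitative robustness of support vector machines. *Journal of Multivariate Analysis*, 102(6):993–1007, 2011.

X. Huang, L. Shi, and J.A.K. Suykens. Ramp loss linear programming support vector machine. *Journal of Machine Learning Research*, 15:2185–2211, 2014.

T. Kanamori, S. Fujiwara, and A. Takeda. Breakdown point of robust support vector machine. arXiv:1409.0934, 2014.

M. Kearns and M. Li. Learning in the presence of malicious errors. *SIAM Journal on Computing*, 22(4):807–837, 1993.

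K.G. Larsen, C. Pabbaraju, and A. Shetty. Learning with monotone adversarial corruptions. arXiv:2601.02193, 2026.

R. Lin, G. Song, and H. Zhang. Multi-task learning in vector-valued reproducing kernel Banach spaces with the $\ell^1$ norm. arXiv:1901.01036, 2019.

T. Peinemann, P. Arnold, S. Berndt, T. Eisenbarth, and E. Mohammadi. Provable one-poison backdoor attacks on linear models and ReLU neural networks. arXiv:2508.05600, 2025.

G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1981.

G. Song, H. Zhang, and F.J. Hickernell. Reproducing kernel Banach spaces with the $\ell^1$ norm. *Applied and Computational Harmonic Analysis*, 34(1):96–116, 2013.

R.C. Williamson, A.J. Smola, and B. Schölkopf. Entropy numbers of linear function classes. In *Conference on Computational Learning Theory*, 2000.

Q. Wu and D.X. Zhou. SVM soft margin classifiers: linear programming versus quadratic programming. *Neural Computation*, 17(5):1160–1187, 2005.
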